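\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\Lang}{\mathcal{L}}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dnec}{\widetilde{\Box}}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\Ent}{\mathrm{H}}

\title{The Cost of Translating Defeasible Standpoints into Classical Standpoint Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Translating Defeasible Standpoints}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove lower bounds on translations of propositional defeasible standpoint logic into classical standpoint logic. Leisegang, Meyer and Varzinczak proposed to treat the typical part of each standpoint as a new standpoint, and warned that with $n$ standpoint symbols and Boolean indices this may be doubly exponential. We show that a translation of this form needs an additional axiom, and that the shortest axiom that works for all knowledge bases without defeasible implication has length $2^{2^n\pm O(n)}$. We then consider all sentence-by-sentence translations that preserve the satisfiability and unsatisfiability of knowledge bases, with arbitrary auxiliary symbols. Each of them maps some sentence of length $O(n)$ to one of length $2^{\Omega(n)}$, and a blow-up factor of $O(2^n)$ suffices for the fragment without defeasible implication. Both lower bounds are unconditional and hold within that fragment, although it and the target logic are both \textsc{NP}-complete. For the same fragment, the blow-up is polynomial if preference orders are ranked or indices are atomic.
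\end{abstract}

\section{Introduction}

Standpoint logics let one knowledge base record the views of several parties who disagree~\cite{GR21}. A standpoint is interpreted as a set of possible worlds, called precisifications, and $\Box_e\alpha$ says that $\alpha$ holds throughout the standpoint~$e$. Propositional Defeasible Standpoint Logic (PDSL), due to Leisegang et al.~\cite{LMV25}, orders the precisifications by typicality, following Kraus et al.~\cite{KLM90} and Britz and Varzinczak~\cite{BV18}. It can then say that the most typical precisifications of $e$ satisfy $\alpha$, written $\dnec_e\alpha$ here, or that they belong to the standpoint $d$, written $e\lesssim d$.

One would like to pass such statements to a classical standpoint reasoner. To this end, Leisegang et al.\ introduce a new standpoint $\tilde e$ for the typical part of each Boolean combination $e$ of standpoints. They observe that $n$ standpoint symbols may give rise to $2^{2^n}$ new ones, and they turn to a tableau calculus instead. Their observation concerns a single construction. It leaves open whether a better choice of new standpoints, or a different translation altogether, would be small.

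Complexity theory does not settle this. Without its defeasible implication $\leadsto$, PDSL is \textsc{NP}-complete, as is classical standpoint logic, so a whole knowledge base can be translated in polynomial time. However, the proposal of~\cite{LMV25} has a property that such a reduction need not have. It is \emph{modular}: each sentence is translated without looking at the others. Different parties can therefore translate their statements separately and pool the results.

The aim of this paper is to find out what modularity costs. For the $\leadsto$-free fragment with $n$ standpoint symbols, we prove the following.
\begin{itemize}
\item If typical parts are represented by standpoints, in whatever way, then a \emph{bridge axiom} is needed to relate them. The shortest one that works for all knowledge bases has length $2^{2^n\pm O(n)}$, even though $2^n$ new symbols are enough (Theorem~\ref{thm:bridge}).
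\item Over all modular translations, the best blow-up factor is $2^{\Theta(n)}$. The lower bound holds for sentences of length $O(n)$, allows any auxiliary symbols, and needs no complexity assumption (Theorem~\ref{thm:modular}).
\item The blow-up is polynomial if indices are atomic or orders are ranked (Propositions~\ref{prop:atomic} and~\ref{prop:ranked}). As a consequence, there is not even a modular translation of polynomial size from the preferential to the ranked semantics (Corollary~\ref{cor:ranked}).
\end{itemize}

The following example shows why new standpoint symbols do not suffice by themselves.

\begin{example}\label{ex:intro}
Let $s$ be the standpoint of ecologists and $t$ that of conservationists, and let $p$ say that wolves should be reintroduced. One source reports that typical ecologists are conservationists, $s\lesssim t$. A second reports the converse, $t\lesssim s$, and a third reports $\dnec_s p$. The first two statements force $s$ and $t$ to have the same typical precisifications, so adding $\neg\dnec_t p$ makes the knowledge base unsatisfiable. The translation of~\cite{LMV25} produces
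\[\tilde s\leq t,\qquad \tilde t\leq s,\qquad \Box_{\tilde s}\,p,\qquad \neg\Box_{\tilde t}\,p ,\]
where $\leq$ is inclusion. These sentences are satisfiable, even together with $\tilde s\leq s$ and $\tilde t\leq t$. Take two precisifications lying in both $s$ and $t$, let $p$ and $\tilde s$ hold only at the first, and let $\tilde t$ hold only at the second. Hence the equisatisfiability stated in \cite[Corollary~1]{LMV25} fails, already for atomic indices.
\end{example}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:bridge} studies bridge axioms and repairs the translation of~\cite{LMV25} for atomic indices. Section~\ref{sec:modular} treats arbitrary modular translations. Section~\ref{sec:related} discusses earlier work and the origins of our methods, and Section~\ref{sec:conclusion} lists open questions. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

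We recall the part of PDSL that we need~\cite{LMV25}. A vocabulary consists of a set $\mathcal P$ of atoms and a set $\SSS$ of standpoint symbols. Throughout, $n=|\SSS|$ is finite and $N=2^n$. Standpoint expressions and the language $\Lang$ are given by
\[e::=*\mid s\mid -e\mid e\cap e,\qquad
\alpha::=\top\mid p\mid e\lesssim e\mid\neg\alpha\mid\alpha\wedge\alpha\mid\Box_e\alpha\mid\dnec_e\alpha,\]
where $s\in\SSS$ and $p\in\mathcal P$. The remaining Boolean operations and $\Diamond_e$ are the usual abbreviations, and $e\leq d$ stands for $\Box_{e\cap-d}\bot$. Thus $\Lang$ is PDSL without $\leadsto$, which is the fragment that the translation of~\cite{LMV25} addresses. Lower bounds for $\Lang$ also apply to full PDSL.

A sentence of the form $\Box_e\beta$, $\dnec_e\beta$ or $e\lesssim d$ is \emph{modal}. In the last two forms, $e$ is a \emph{defeasible index}. A sentence without defeasible indices is \emph{classical}; such sentences may still have Boolean indices, as in~\cite{GRS22}. A \emph{sharpening literal} is a sentence $e\lesssim d$ or its negation. The \emph{length} $|\alpha|$ is the number of symbols in $\alpha$ other than brackets, including those in indices. Each occurrence of an atom or a standpoint symbol counts as one. Logarithms are to base~$2$.

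A \emph{standpoint structure} is a triple $(\Pi,\sigma,\gamma)$. Here $\Pi$ is a non-empty set of precisifications, and $\gamma$ gives the atoms true at each of them. The map $\sigma$ assigns a non-empty subset of $\Pi$ to each standpoint symbol, and it extends to expressions by reading $*$, $-$ and $\cap$ as $\Pi$, complement and intersection. A \emph{state-preferential standpoint structure} (SPSS) has in addition a well-founded strict partial order $\prec$ on $\Pi$. We say that $\pi'$ is \emph{below} $\pi$ if $\pi'\prec\pi$, and write $\min(e)$ for the set of $\prec$-minimal members of $\sigma(e)$. Every member of $\sigma(e)$ is equal to or above a member of $\min(e)$. An SPSS is \emph{ranked} if its precisifications can be given ordinal ranks so that $\pi'\prec\pi$ iff $\pi'$ has the smaller rank.

Atoms and Boolean connectives are evaluated at a precisification as usual. The truth of a modal sentence does not depend on the precisification:
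\begin{itemize}
\item $\Box_e\beta$ holds iff $\beta$ holds at every member of $\sigma(e)$;
\item $\dnec_e\beta$ holds iff $\beta$ holds at every member of $\min(e)$;
\item $e\lesssim d$ holds iff $\min(e)\subseteq\sigma(d)$.
\end{itemize}
A \emph{knowledge base} is a finite non-empty set of sentences. It is \emph{satisfiable} if all its members hold at all precisifications of some SPSS. For classical sentences the order plays no role.

A \emph{cell} is one of the $N$ intersections that contain, for each $s\in\SSS$, exactly one of $s$ and $-s$. Each precisification lies in exactly one cell, and each expression $e$ is equivalent to the union of a set $C(e)$ of cells.

\section{Typical Standpoints and Bridge Axioms}\label{sec:bridge}

We begin by stating what we require of a translation.

\begin{definition}\label{def:modular}
Let $\Lang_0\subseteq\Lang$. A \textbf{modular translation} of $\Lang_0$ is a map $\tau$ from $\Lang_0$ to classical sentences over an arbitrary vocabulary such that, for every knowledge base $\KB\subseteq\Lang_0$, $\KB$ is satisfiable iff $\tau(\KB)=\{\tau(\alpha)\mid\alpha\in\KB\}$ is satisfiable.
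\end{definition}

This is a weak requirement. The map need not be computable, respect connectives or preserve models. Auxiliary symbols may be shared between sentences in any pattern, and a fixed background axiom can be conjoined to every image.\footnote{Asking instead that $\tau(\KB)$ hold at a single precisification gains nothing: replace $\tau(\alpha)$ by $\Diamond_*p\wedge\Box_*(p\rightarrow\tau(\alpha))$, for one fixed new atom $p$.} In this section we look at modular translations of the shape proposed in~\cite{LMV25}.

\begin{definition}\label{def:bridge}
Let $\theta$ map expressions over $\SSS$ to expressions over some superset of $\SSS$. The sentence $T_\theta(\alpha)$ results from $\alpha$ by replacing each $\dnec_e$ with $\Box_{\theta(e)}$ and each $e\lesssim d$ with $\theta(e)\leq d$. A classical sentence $\Gamma$, over an arbitrary vocabulary, is a \textbf{bridge} for $\theta$ on $\Lang_0$ if $\alpha\mapsto\Gamma\wedge T_\theta(\alpha)$ is a modular translation of $\Lang_0$.
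\end{definition}

The translation of~\cite{LMV25} has $\theta(e)=\tilde e$ and $\Gamma=\top$. Our lower bounds use the abbreviation
\[e\rhd d\;:=\;(e\cup d)\lesssim -e ,\]
which has a simple meaning in terms of the order.

\begin{proposition}\label{prop:rests}
In any SPSS, the following are equivalent:
\begin{enumerate}
\item $e\rhd d$ holds;
\item every member of $\sigma(e)$ has a member of $\sigma(d)\setminus\sigma(e)$ below it;
\item every member of $\sigma(e)$ has a member of $\sigma(d)$ below it.
\end{enumerate}
\end{proposition}

In particular, $\rhd$ is transitive. A bridge has to enforce every instance of this law, and a classical sentence cannot do so concisely.

\begin{theorem}[Length of Bridges]\label{thm:bridge}
Let $n\geq2$.
\begin{enumerate}
\item For every $\theta$, every bridge for $\theta$ on the set of sharpening literals has at least $\binom{N-2}{N/2-1}$ distinct modal subsentences.
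\item Some $\theta$ with $N$ new standpoint symbols has a bridge on $\Lang$ of length $O(N^2 2^N)$.
\end{enumerate}
Hence the least length of a bridge on $\Lang$, over all $\theta$, is $2^{2^n\pm O(n)}$.
\end{theorem}

The double exponential anticipated in~\cite{LMV25} is therefore unavoidable for translations of this shape. It comes from the axiom, since the number of symbols can be made singly exponential. For atomic indices, a short bridge exists.

\begin{proposition}\label{prop:atomic}
Let $n\geq 2$, and let $\Lang_{\mathrm{at}}$ consist of the sentences all of whose modal subsentences have the form $\Box_s\beta$, $\dnec_s\beta$, $s\leq t$ or $s\lesssim t$, with $s,t\in\SSS\cup\{*\}$. The map $\theta(s)=\tilde s$ has a bridge on $\Lang_{\mathrm{at}}$ of length $O(n^2\log n)$.
\end{proposition}

With this axiom added, the method of~\cite{LMV25} gives the efficient procedure that its authors intended for atomic indices.

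\section{Modular Translations}\label{sec:modular}

Theorem~\ref{thm:bridge} leaves two ways out. A translation need not represent typical parts as standpoints. Also, the proof uses indices of exponential length, so short sentences might still have short translations. The first way out does save an exponential, because one classical precisification can describe a whole chain of precisifications.

\begin{definition}
For a finite set $F$ of expressions, $\Lang_F$ is the set of sentences of $\Lang$ in which every defeasible index is equivalent to a union of members of $F$.
\end{definition}

\begin{proposition}\label{prop:chains}
$\Lang_F$ has a modular translation with $|\tau(\alpha)|=O((|F|+1)\,|\alpha|)$, computable in time polynomial in $|F|$ and $|\alpha|$.
\end{proposition}

If $F$ is the set of cells, then $\Lang_F=\Lang$. If $F$ is the set of defeasible indices of a given knowledge base, we obtain a quadratic translation that depends on that knowledge base. Its only modality is $\Box_*$, so satisfiability for $\Lang$ reduces to that of S5 and is \textsc{NP}-complete. This is essentially a result of Friedman and Halpern~\cite{FH94} on conditional logic.

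We now show that the remaining exponential cannot be removed. Let $n\geq3$, let $k=\lfloor(n-1)/2\rfloor$, and let $G=\{0,1\}^k$ with coordinatewise addition modulo~$2$. Choose distinct standpoint symbols $r,v_1,\dots,v_k,w_1,\dots,w_k$. Membership in the $v_i$ and the $w_i$ gives each precisification two vectors $v,w\in G$. For $x\in G$, there are expressions $[v=x]$, $[w=x]$ and $[v+w=x]$ of length $O(k)$ with the indicated meanings.

\begin{definition}\label{def:hard}
For $x\in G$, let
\[\alpha^1_x:=\neg\big(r\rhd-[v=x]\big),\qquad
\alpha^2_x:=r\rhd[v+w=x],\qquad
\alpha^3_x:=\big([w=x]\cap-r\big)\lesssim r .\]
For $X\subseteq G$, let $\KB_X=\{\alpha^1_x,\alpha^2_x,\alpha^3_x\mid x\in X\}$, and let $\X_n=\KB_G$.
\end{definition}

The first sentence says that some precisification in $r$ has only precisifications with $v=x$ below it. The second says that each precisification in $r$ has one below it that lies outside $r$ and has $v+w=x$. The third says that $w\neq x$ everywhere outside~$r$.

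\begin{proposition}\label{prop:sumfree}
For non-empty $X\subseteq G$, the knowledge base $\KB_X$ is satisfiable iff there are no $x,y,z\in X$, not necessarily distinct, with $x+y=z$.
\end{proposition}

Thus exponentially many random elements of $G$ are likely to give a satisfiable knowledge base. The three elements $x$, $y$ and $x+y$ never do, although they are pairwise independent when $x$ and $y$ are chosen at random. The key step is that short classical sentences cannot behave in this way.

\begin{proposition}\label{prop:criterion}
Let $(\phi_u)_{u\in U}$ be a finite non-empty family of classical sentences of length at most $\ell$, over an arbitrary vocabulary. Suppose that:
\begin{enumerate}
\item if $m$ elements of $U$ are drawn independently and uniformly, then the corresponding sentences are jointly satisfiable with probability at least $1/2$;
\item there are uniformly distributed, pairwise independent random elements $u_1,u_2,u_3$ of $U$ such that $\{\phi_{u_1},\phi_{u_2},\phi_{u_3}\}$ is never satisfiable.
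\end{enumerate}
Then $m<2^{25}\ell^6$.
\end{proposition}

The proof attaches a short certificate to each sentence. For sentences that share only frequently used symbols, joint satisfiability can be verified by comparing certificates in pairs. An entropy argument turns the first assumption into a way of choosing certificates under which most pairs pass the comparison. A pairwise independent triple then sometimes passes all three comparisons, contrary to the second assumption. Together, the last three propositions give our main result.

\begin{theorem}[Length of Modular Translations]\label{thm:modular}
Let $n\geq3$.
\begin{enumerate}
\item The set $\X_n$ consists of sharpening literals of length $O(n)$, and every modular translation of $\X_n$ maps one of them to a sentence of length $\Omega(2^{n/36})$.
\item $\Lang$ has a modular translation with $|\tau(\alpha)|=O(2^n|\alpha|)$.
\end{enumerate}
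The implied constants are absolute.
\end{theorem}

The lower bound depends on the use of partial orders in PDSL. For ranked orders, the factor $|F|$ in Proposition~\ref{prop:chains} drops to its logarithm.

\begin{proposition}\label{prop:ranked}
There is a map $\tau$ from $\Lang_F$ to classical sentences, with $|\tau(\alpha)|=O(|\alpha|\log(|F|+2))$, such that a knowledge base $\KB\subseteq\Lang_F$ has a ranked model iff $\tau(\KB)$ is satisfiable. In particular, the factor $O(n)$ suffices for $\Lang$.
\end{proposition}

\begin{corollary}\label{cor:ranked}
Let $\tau$ map $\X_n$ to $\leadsto$-free PDSL sentences over an arbitrary vocabulary, so that a knowledge base $\KB\subseteq\X_n$ is satisfiable iff $\tau(\KB)$ has a ranked model. Then some $\tau(\alpha)$ has length $\Omega(2^{n/36}/n)$.
\end{corollary}

Lehmann and Magidor~\cite{LM92} showed that preferential and ranked models give the same entailment between positive conditionals. Corollary~\ref{cor:ranked} shows how far the two semantics separate once knowledge bases may contain negated ones.

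\section{Related Work}\label{sec:related}

The closest work is that of Leisegang et al.~\cite{LMV25}, from which we take the logic, the translation and the question of its size. In a sequel~\cite{LMV26}, they translate a positive fragment of PDSL into propositional KLM logic with linear overhead. The target there is itself preferential, and knowledge bases contain no negated sharpenings, of which our hard instances have many. Leisegang, Meyer and Rudolph~\cite{LMR26} study a different logic, in which standpoints hold defeasible beliefs. We know of no earlier lower bound on the size of translations of PDSL, or of preferential conditional logic, into classical standpoint logic or S5.

Modularity has long been used to compare non-monotonic formalisms, notably by Imielinski~\cite{Imi87}, Gottlob~\cite{Got95} and Janhunen~\cite{Jan99}. Their definitions differ in detail from ours, and their negative results typically show that no faithful modular translation exists. In our setting translations do exist, and the issue is their size. Indeed, Je\v{r}\'abek~\cite{Jer12} proved that every countable finitary consequence relation has a conservative translation into classical propositional logic, of doubly exponential size. A conservative translation $f$ for global entailment gives the modular translation $\alpha\mapsto f(\alpha)\wedge\neg\Box_*f(\bot)$, so Theorem~\ref{thm:modular} also bounds conservative translations. Cadoli et al.~\cite{CDLS00} separate formalisms by size under complexity assumptions. Ten Cate et al.~\cite{CKW25} prove unconditional lower bounds on interpolants in modal logics, including S5, where the vocabulary is restricted by definition.

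Several of our tools are borrowed. The lower bound of Theorem~\ref{thm:bridge} is a fooling-set argument, as in communication complexity~\cite{KN97}. Proposition~\ref{prop:atomic} rests on the Loop rule of~\cite{KLM90}. The reduction to disjoint chains in Proposition~\ref{prop:chains} follows Friedman and Halpern~\cite{FH94}. Lemma~\ref{lem:sampling} is a variant of the subsampling theorems for dense constraint problems and free games~\cite{AFKK03,AIM14}, and we prove it by the conditioning method of~\cite{BRS11,RT12}. Our contribution is to use subsampling to bound the size of translations, by way of Propositions~\ref{prop:sumfree} and~\ref{prop:criterion}.

\section{Conclusion}\label{sec:conclusion}

The cost of translating $\leadsto$-free PDSL into classical standpoint logic depends on what the translation must respect. It is polynomial if the knowledge base is translated as a whole. It is exponential in the number of standpoint symbols if sentences are translated separately. It is doubly exponential if typical parts are represented by standpoints under a fixed bridge axiom.

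Two questions remain open. The best modular blow-up factor lies between $2^{n/36-o(n)}$ and $O(2^n)$, and we have not determined the constant in the exponent. Also, our upper bounds do not cover $\leadsto$, so modular translations of full PDSL may have to be larger still.

\appendix
\section{Appendix}

\subsection{Proofs for Section~\ref{sec:bridge}}

Both lower bounds use a standard description of the models of a classical sentence. Call atoms and standpoint symbols \emph{letters}, and read expressions as Boolean formulas. Each precisification determines a valuation of the letters, and the truth of classical sentences depends only on the set of valuations that occur. Call a non-empty set $R$ of valuations a \emph{model} of $\phi$ if $\phi$ holds at every member of $R$ and each standpoint symbol of $\phi$ is true at some member. Symbols that do not occur in a knowledge base can be made true everywhere. Hence a classical knowledge base is satisfiable iff its members have a common model in this sense.

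A \emph{guess} for $\phi$ is an assignment $g$ of truth values to its modal subsentences. For a subsentence $\beta$, let $\beta^g$ be the Boolean formula obtained by replacing the maximal modal subsentences of $\beta$ with their guessed values. Put
\[B(\phi,g):=\phi^g\wedge\bigwedge_{g(\Box_e\beta)=1}(e\rightarrow\beta^g).\]
The \emph{demands} of $(\phi,g)$ are the formulas $e\wedge\neg\beta^g$ with $g(\Box_e\beta)=0$, together with the standpoint symbols of $\phi$. There are at most $|\phi|$ demands. We say that $R$ \emph{realises} $g$ if every member of $R$ satisfies $B(\phi,g)$ and every demand is satisfied by some member of~$R$.

\begin{lemma}\label{lem:guess}
A non-empty set of valuations is a model of $\phi$ iff it realises a guess for $\phi$.
\end{lemma}

\begin{proof}
A model realises the guess given by the actual truth values. Conversely, suppose that $R$ realises $g$. By induction, each subsentence $\beta$ agrees with $\beta^g$ throughout $R$. Indeed, a box guessed true holds because of $B(\phi,g)$, and a box guessed false fails because its demand is met. So $\phi$ holds throughout $R$, and the remaining demands make its standpoint symbols non-empty.\qed
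\end{proof}

\noindent\textbf{Proposition~\ref{prop:rests}} (the meaning of $e\rhd d$).

\begin{proof}
Assume 1 and let $\pi\in\sigma(e)$. Then $\pi$ is equal to or above some $\pi'\in\min(e\cup d)$. By assumption $\pi'\notin\sigma(e)$, so $\pi'\prec\pi$ and $\pi'\in\sigma(d)$. This gives 2, which implies 3. If 3 holds, then no member of $\sigma(e)$ is minimal in $\sigma(e\cup d)$, which is 1.\qed
\end{proof}

\noindent\textbf{Theorem~\ref{thm:bridge}, part 1.} \textit{Every bridge on the sharpening literals has at least $\binom{N-2}{N/2-1}$ distinct modal subsentences.}

\begin{proof}
Fix two cells $a\neq b$, both different from the cell $\bigcap_{s\in\SSS}s$. Let $C$ be the set of the other $N-2$ cells, and let $\D$ be the set of subsets of $C$ of size $N/2-1$. We identify each $D\in\D$ with the union of its cells. For $\A\subseteq\D$, put
\[\KB^{\A}:=\{a\rhd b\}\cup\{\neg(a\rhd D)\mid D\in\A\}\cup\{b\rhd D\mid D\in\D\setminus\A\}.\]

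We first show that $\KB^{\A}$ is satisfiable. Take a precisification $z_c$ in each cell $c\in C$; this makes every standpoint symbol non-empty. For each $D\in\A$, add $x_D$ in cell $a$ and $y_D$ in cell $b$. Let $y_D\prec x_D$, and put $z_c$ below both exactly when $c\notin D$. There are no other comparisons. By Proposition~\ref{prop:rests}, $a\rhd b$ holds, and $x_D$ refutes $a\rhd D$. Now let $D'\in\D\setminus\A$. For every $D\in\A$ there is a cell $c\in D'\setminus D$, since the two sets are distinct and of equal size, and then $z_c\prec y_D$. Hence $b\rhd D'$ holds.

Let $\Gamma$ be a bridge for $\theta$. For each $\A$, choose a standpoint structure over the whole target vocabulary that satisfies $\Gamma$ and $T_\theta(\KB^{\A})$. Let $R_{\A}$ be its set of valuations, and let $g_{\A}$ be a guess for $\Gamma$ that $R_{\A}$ realises. Suppose that $\Gamma$ has fewer than $|\D|$ distinct modal subsentences. Then $g_{\A}=g_{\B}$ for some $\A\neq\B$, and by symmetry we may choose $D\in\B\setminus\A$.

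Since $T_\theta(\neg(a\rhd D))$ holds in $R_{\B}$, some $\xi\in R_{\B}$ lies in both $\theta(a\cup D)$ and $a$. Consider $R=R_{\A}\cup\{\xi\}$, in which all standpoint symbols are non-empty.
\begin{itemize}
\item $R$ realises $g_{\A}$, because $\xi$ satisfies $B(\Gamma,g_{\B})=B(\Gamma,g_{\A})$. So $\Gamma$ holds in $R$.
\item $T_\theta(a\rhd b)$ is an inclusion that holds in $R_{\A}$ and in $R_{\B}$, so it holds in $R$.
\item $T_\theta(b\rhd D)$ is the inclusion $\theta(b\cup D)\leq-b$. It holds in $R_{\A}$, and $\xi$ lies outside $b$, so it holds in $R$.
\item $T_\theta(\neg(a\rhd D))$ holds in $R$, as witnessed by $\xi$.
\end{itemize}
As $\Gamma$ is a bridge, $\{a\rhd b,\ b\rhd D,\ \neg(a\rhd D)\}$ is satisfiable. This contradicts the transitivity of $\rhd$.\qed
\end{proof}

\noindent\textbf{Theorem~\ref{thm:bridge}, part 2.} \textit{Some $\theta$ with $N$ new symbols has a bridge on $\Lang$ of length $O(N^22^N)$.}

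\begin{proof}
Take a new standpoint symbol $u_c$ for each cell $c$. Its intended meaning is ``no precisification of cell $c$ lies below this one''. For a set $D$ of cells, let $\langle D\rangle:=\bigcap_{c\notin D}u_c$, where an empty intersection is $*$. Define
\[\theta(e):=e\cap\bigcap_{c\in C(e)}u_c,\qquad
\Gamma:=\bigwedge_{D}\ \bigwedge_{c\in D}\Big(\Diamond_{\langle D\rangle\cap-u_c}\top\rightarrow\Diamond_{\langle D\setminus\{c\}\rangle\cap c}\top\Big).\]
There are at most $N2^N$ conjuncts, each of length $O(N)$. In a standpoint structure, let $\Low(\pi)=\{c\mid\pi\notin\sigma(u_c)\}$. Then $\pi\in\sigma(\langle D\rangle)$ iff $\Low(\pi)\subseteq D$. So $\Gamma$ is equivalent to the following condition:
\begin{quote}
$(\dagger)$ whenever $c\in\Low(\pi)$, some $\pi'$ in cell $c$ has $\Low(\pi')\subseteq\Low(\pi)\setminus\{c\}$.
\end{quote}
Say that an order \emph{matches} the $u_c$ if each $\Low(\pi)$ is the set of cells of the precisifications below $\pi$. In that case $\sigma(\theta(e))=\min(e)$ for all $e$. By induction, every $\alpha\in\Lang$ then holds at the same precisifications as $T_\theta(\alpha)$.

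Given an SPSS satisfying $\KB$, interpret the $u_c$ so that its order matches them. They are non-empty, since they contain $\min(*)$. If $c\in\Low(\pi)$, then some $\pi'\in\min(c)$ lies below $\pi$, and this $\pi'$ witnesses $(\dagger)$. So $\Gamma$ and $T_\theta(\KB)$ hold.

Conversely, take a standpoint structure satisfying $\Gamma$ and $T_\theta(\KB)$. Let $\pi'\prec\pi$ iff $\Low(\pi')\subsetneq\Low(\pi)$ and the cell of $\pi'$ belongs to $\Low(\pi)$. This is a strict partial order whose chains have at most $N+1$ elements. By $(\dagger)$ it matches the $u_c$, so the resulting SPSS satisfies $\KB$.\qed
\end{proof}

The last sentence of Theorem~\ref{thm:bridge} follows because $\binom{N-2}{N/2-1}\geq2^{N-2}/(N-1)$.

In the next proof, and in that of Proposition~\ref{prop:ranked}, a \emph{counter} is a block of $h$ new atoms read as a binary number. Two counters can be compared by a Boolean formula of length $O(h)$. A counter is made \emph{rigid} by asserting $\Box_*p\vee\Box_*\neg p$ for each of its atoms.

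\medskip
\noindent\textbf{Proposition~\ref{prop:atomic}.} \textit{The map $\theta(s)=\tilde s$ has a bridge on $\Lang_{\mathrm{at}}$ of length $O(n^2\log n)$.}

\begin{proof}
Let $s,t,u$ range over $\SSS\cup\{*\}$. For each $s$, take a counter $\rho_s$ with $\lceil\log(n+2)\rceil$ bits. Let $\Gamma$ say that these counters are rigid and that, for all $s$ and $t$,
\[\tilde s\leq s\qquad\text{and}\qquad(\tilde s\leq t)\rightarrow\big(\rho_t<\rho_s\ \vee\ (\rho_t=\rho_s\wedge\tilde s\leq\tilde t\wedge\tilde t\leq\tilde s)\big).\]
Its length is $O(n^2\log n)$.

Given an SPSS satisfying $\KB$, let $\sigma(\tilde s)=\min(s)$, so that $T_\theta(\KB)$ holds. Draw an edge from $s$ to $t$ if $s\lesssim t$ holds, and let $\rho_s$ be the number of vertices reachable from $s$. Along an edge from $s$ to $t$, either $\rho_t<\rho_s$, or $\rho_t=\rho_s$ and both lie on a closed walk. In the second case, let $e$ be the union of the standpoints on the walk. A member of $\min(e)$ is minimal in one of them, hence lies in the next and is minimal there, and so on. Thus $\min(e)\subseteq\min(u)$ for every $u$ on the walk. Conversely, a member of $\min(u)$ is equal to or above a member of $\min(e)\subseteq\sigma(u)$, and so is equal to it. Hence $\min(s)=\min(e)=\min(t)$, and $\Gamma$ holds.

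Now let $M$ be a standpoint structure satisfying $\Gamma$ and $T_\theta(\KB)$. Write $s\Rightarrow t$ if $\sigma(\tilde s)\subseteq\sigma(t)$ in $M$. We build a ranked SPSS $M'$ by adding a new precisification $(s,\pi)$ for every $s$ and every $\pi\in\sigma(\tilde s)$. It has the atoms of $\pi$, has rank $\rho_s$, and belongs to exactly those $t$ with $s\Rightarrow t$. The old precisifications get one rank above all the new ones. Let $f$ send $(s,\pi)$ to $\pi$ and fix the old precisifications.

Every new member $(s,\pi)$ of $t$ has $\rho_s\geq\rho_t$. Members of the form $(t,\pi)$ exist, since $\sigma(\tilde t)\neq\emptyset$ and $t\Rightarrow t$. So $\min(t)$ consists of the $(s,\pi)$ with $s\Rightarrow t$ and $\rho_s=\rho_t$. For these $s$, the axiom gives $\sigma(\tilde s)=\sigma(\tilde t)$. Therefore:
\begin{itemize}
\item $f$ maps the members of $t$ in $M'$ onto $\sigma(t)$, and maps $\min(t)$ onto $\sigma(\tilde t)$;
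\item $t\lesssim u$ holds in $M'$ iff $t\Rightarrow u$.
\end{itemize}
Moreover, $t\leq u$ holds in $M'$ iff it holds in $M$. This is because the old precisifications are kept, and because $s\Rightarrow t$ and $\sigma(t)\subseteq\sigma(u)$ imply $s\Rightarrow u$. By induction, $\alpha\in\Lang_{\mathrm{at}}$ holds at $\pi'$ in $M'$ iff $T_\theta(\alpha)$ holds at $f(\pi')$ in $M$. So $M'$ satisfies $\KB$.\qed
\end{proof}

\subsection{Proofs for Section~\ref{sec:modular}}

\noindent\textbf{Proposition~\ref{prop:chains}.} \textit{$\Lang_F$ has a polynomial-time modular translation with blow-up factor $O(|F|+1)$.}

\begin{proof}
Let $q=|F|$, and let $i$ range over $0,\dots,q$. Take atoms $x^0,\dots,x^q$ for each letter $x$, and an atom $z_\chi$ for each modal sentence $\chi$. For an expression or sentence $\beta$, form the Boolean formula $\beta^i$ by replacing each maximal modal subsentence $\chi$ with $z_\chi$ and each letter $x$ outside these subsentences with $x^i$. Let $\mathrm{First}(e,\beta):=\psi_0$, where
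\[\psi_{q+1}:=\top,\qquad\psi_i:=(e^i\wedge\beta^i)\vee(\neg e^i\wedge\psi_{i+1}).\]
This formula says that $\beta^i$ holds for the least $i$ with $e^i$, if there is one. Define
\[\delta(\Box_e\beta):=\bigwedge_i(e^i\rightarrow\beta^i),\quad
\delta(\dnec_e\beta):=\mathrm{First}(e,\beta),\quad
\delta(e\lesssim d):=\mathrm{First}(e,d),\]
\[\tau(\alpha):=\bigwedge_i\alpha^i\ \wedge\ \bigwedge_\chi\big(z_\chi\leftrightarrow\Box_*\delta(\chi)\big)\ \wedge\ \bigwedge_s\Diamond_*\bigvee_i s^i,\]
where $\chi$ and $s$ range over the modal subsentences and the standpoint symbols of $\alpha$. Each symbol of $\alpha$ gives rise to $O(q+1)$ symbols, and the bounds on length and time follow.

Suppose that $\tau(\KB)$ holds in a structure with precisifications $\Pi$. Define an SPSS on $\Pi\times\{0,\dots,q\}$ whose only comparisons are $(\pi,i)\prec(\pi,j)$ for $i<j$. Let a letter $x$ of $\KB$ hold at $(\pi,i)$ iff $x^i$ holds at $\pi$, and let all other letters hold everywhere. The last conjunct of $\tau$ makes the standpoint symbols non-empty. By induction, a subsentence $\beta$ of $\KB$ holds at $(\pi,i)$ iff $\beta^i$ holds at $\pi$. In the modal step, $\chi$ holds in the SPSS iff $\delta(\chi)$ holds at every $\pi$, that is, iff $z_\chi$ holds. So $\KB$ is satisfiable.

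Conversely, let $M$ be an SPSS satisfying $\KB\subseteq\Lang_F$. For each precisification $\pi$ we build a sequence $\pi_0,\dots,\pi_q$. Call $\pi'$ \emph{eligible} if $\pi'\prec\pi$ and $\pi'\in\sigma(f)$ for some $f\in F$ such that $\sigma(f)$ contains no term chosen so far. As long as eligible precisifications exist, append a $\prec$-minimal one. Each step uses up a member of $F$, so there are at most $q$ steps. Fill the remaining positions with $\pi$; in particular, $\pi_q=\pi$.

Let $e$ be a defeasible index of $\KB$. We claim that $\min(e)$ is exactly the set of precisifications that occur as the first term in $\sigma(e)$ of one of these sequences. If $\pi\in\min(e)$, then $\pi$ is the first such term of its own sequence. For the converse, let $\pi_i$ be the first term in $\sigma(e)$ of the sequence of $\pi$, and suppose that $\pi'\prec\pi_i$ with $\pi'\in\sigma(e)$. Then $\pi'\prec\pi$, and $\pi'\in\sigma(f)\subseteq\sigma(e)$ for some $f\in F$. No earlier term lies in $\sigma(f)$, so $\pi'$ was eligible when position $i$ was filled. Hence $\pi_i$ was chosen as a minimal eligible precisification, which contradicts $\pi'\prec\pi_i$.

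Now define a standpoint structure on the precisifications of $M$. Let $x^i$ hold at $\pi$ iff $x$ holds at $\pi_i$ in $M$, and give $z_\chi$ everywhere the truth value of $\chi$ in $M$. Then $\beta^i$ holds at $\pi$ iff $\beta$ holds at $\pi_i$ in $M$. By the claim, and since every precisification occurs in some sequence, all conjuncts of $\tau(\KB)$ hold.\qed
\end{proof}

\noindent\textbf{Proposition~\ref{prop:sumfree}.} \textit{For non-empty $X$, $\KB_X$ is satisfiable iff $x+y=z$ has no solution in $X$.}

\begin{proof}
Suppose that $\KB_X$ holds in an SPSS, and let $x,y\in X$. We use Proposition~\ref{prop:rests}. By $\alpha^1_x$, some $\pi\in\sigma(r)$ has only precisifications with $v=x$ below it. By $\alpha^2_y$, one of these lies outside $r$ and has $v+w=y$, hence $w=x+y$. So $\min([w=x+y]\cap-r)$ is non-empty, and it is disjoint from $\sigma(r)$. Thus $\alpha^3_{x+y}$ fails, and $x+y\notin X$.

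Conversely, suppose that there is no solution. For each $x\in X$, take a precisification $\pi_x$ that belongs to every standpoint symbol. For all $x,y\in X$, take a precisification $\pi_{x,y}$ outside $r$, with $v=x$ and $w=x+y$. The only comparisons are $\pi_{x,y}\prec\pi_x$. Then $\pi_x$ witnesses $\alpha^1_x$, and the $\pi_{x,y}$ with $x\in X$ witness $\alpha^2_y$. For $z\in X$, the set $\sigma([w=z]\cap-r)$ is empty, so $\alpha^3_z$ holds.\qed
\end{proof}

\noindent\textbf{Lower Bound Proof:}

\medskip
\noindent Proposition~\ref{prop:criterion} needs two lemmas. The first reduces satisfiability to pairwise comparisons. Fix a number $\ell\geq1$ and a finite set $V$ of letters.

\begin{definition}
Let $\phi$ be classical with $|\phi|\leq\ell$. A \textbf{certificate} for $\phi$ consists of a guess $g$ and a list of $\ell$ valuations of $V$ and the letters of $\phi$, such that the set of listed valuations realises $g$. A certificate for $\phi$ with guess $g$ and one for $\phi'$ with guess $g'$ are \textbf{compatible} if every valuation listed in the first agrees on $V$ with some valuation satisfying $B(\phi',g')$, and every valuation listed in the second agrees on $V$ with some valuation satisfying $B(\phi,g)$.
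\end{definition}

Each such $\phi$ has at most $2^{\ell+\ell(|V|+\ell)}$ certificates.

\begin{lemma}\label{lem:glue}
Let $\phi_1,\dots,\phi_m$ be classical sentences of length at most $\ell$.
\begin{enumerate}
\item If they are jointly satisfiable, then they have pairwise compatible certificates.
\item The converse holds if, for all $i\neq j$, every letter common to $\phi_i$ and $\phi_j$ is in $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $R$ be a common model, with valuations defined also on $V$. By Lemma~\ref{lem:guess}, $R$ realises a guess $g_i$ for each $\phi_i$. List members of $R$ that meet the at most $\ell$ demands of $(\phi_i,g_i)$, pad the list with members of $R$, and restrict them to the relevant letters. These certificates are compatible, because every member of $R$ satisfies every $B(\phi_j,g_j)$.

2. Let $g_i$ be the guess in the certificate for $\phi_i$, and let $\xi$ be listed in that certificate. For each $j\neq i$, choose a valuation $\xi_j$ that satisfies $B(\phi_j,g_j)$ and agrees with $\xi$ on $V$. Outside $V$, the sentences have pairwise disjoint sets of letters. So there is a single valuation that extends $\xi$ and agrees with each $\xi_j$ on the letters of $\phi_j$. It satisfies all of $B(\phi_1,g_1),\dots,B(\phi_m,g_m)$. Collect these extensions for all $i$ and $\xi$. The resulting set realises every $g_i$, so it is a common model by Lemma~\ref{lem:guess}.\qed
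\end{proof}

The second lemma involves no logic. Its proof uses the basic properties of Shannon entropy $\Ent$, and Pinsker's inequality in the following weak form: the total variation distance between two distributions is at most the square root of their Kullback--Leibler divergence in bits~\cite{CT06}.

\begin{lemma}\label{lem:sampling}
Let $U$ and $\Lambda$ be finite non-empty sets with $|\Lambda|\leq2^b$, where $b\geq1$ is an integer, and let $\sim$ be a symmetric relation on $U\times\Lambda$. Call $(u_1,\dots,u_m)\in U^m$ \emph{good} if there are $\lambda_1,\dots,\lambda_m\in\Lambda$ with $(u_i,\lambda_i)\sim(u_j,\lambda_j)$ for all $i\neq j$. Suppose that $m\geq2^{17}b^2$ and that at least half of $U^m$ is good. Then there is a distribution $\nu$ on $U\times\Lambda$, with uniform marginal on $U$, such that two independent samples from $\nu$ are related by $\sim$ with probability at least $4/5$.
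\end{lemma}

\begin{proof}
Choose $(X_1,\dots,X_m)$ uniformly among the good tuples. Then choose $(Y_1,\dots,Y_m)$ uniformly among the label sequences that witness its goodness. Put $Z_i=(X_i,Y_i)$ and $Z_{\leq j}=(Z_1,\dots,Z_j)$. The distribution of $(Z_1,\dots,Z_m)$ is invariant under permutations of the indices, and $Z_i\sim Z_j$ whenever $i\neq j$. Let
\[L=\log|U|,\qquad J=450b,\qquad\eta=\frac{1+Jb}{m-J}\leq\frac{451b^2}{(2^{17}-450)b^2}\leq\frac1{225}.\]

\emph{Conditioning leaves the next element nearly uniform.} We have $\Ent(X_1,\dots,X_m)\geq mL-1$ and $\Ent(Z_{\leq j})\leq j(L+b)$. For $0\leq j\leq J$, symmetry and subadditivity give
\begin{align*}
(m-j)\,\Ent(X_{j+1}\mid Z_{\leq j})&\geq\Ent(X_{j+1},\dots,X_m\mid Z_{\leq j})\\
&\geq\Ent(X_1,\dots,X_m)-\Ent(Z_{\leq j})\ \geq\ (m-j)L-1-jb.
\end{align*}
Hence
\begin{equation}\label{eq:uniform}
\Ent(X_{j+1}\mid Z_{\leq j})\geq L-\eta .
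\end{equation}

\emph{Some conditioning makes the next two terms nearly independent.} Let $h_j=\Ent(Z_{j+1}\mid Z_{\leq j})$. Then $h_0\leq L+b$, and $h_J\geq L-\eta$ by~\eqref{eq:uniform}. By symmetry, $h_j-h_{j+1}$ is the conditional mutual information $\mathrm I(Z_{j+1};Z_{j+2}\mid Z_{\leq j})$. So we can fix $j<J$ with
\begin{equation}\label{eq:indep}
\mathrm I(Z_{j+1};Z_{j+2}\mid Z_{\leq j})\leq\frac{b+\eta}{J}\leq\frac1{225}.
\end{equation}

\emph{Choice of $\nu$.} For each value $\omega$ of $Z_{\leq j}$, let $P_\omega$ be the conditional distribution of $(Z_{j+1},Z_{j+2})$. Its two marginals are equal; call them $\mu_\omega$. Define $\nu_\omega$ by drawing $u\in U$ uniformly and then drawing a label from $\mu_\omega$ conditioned on $u$. If $u$ has probability zero under $\mu_\omega$, use any fixed label.

Write $\Delta$ for total variation distance. Then $\Delta(\mu_\omega,\nu_\omega)$ is the distance between the $U$-marginal of $\mu_\omega$ and the uniform distribution. By~\eqref{eq:uniform}, the divergence of that marginal from the uniform distribution is at most $1/225$ on average over $\omega$. By~\eqref{eq:indep}, the same bound holds for the average divergence of $P_\omega$ from $\mu_\omega\otimes\mu_\omega$. The triangle inequality, Pinsker's inequality and the concavity of the square root now give
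\[\mathbb E_\omega\,\Delta(P_\omega,\nu_\omega\otimes\nu_\omega)\leq\mathbb E_\omega\,\Delta(P_\omega,\mu_\omega\otimes\mu_\omega)+2\,\mathbb E_\omega\,\Delta(\mu_\omega,\nu_\omega)\leq\frac1{15}+\frac2{15}=\frac15 .\]
Choose $\omega$ for which the distance on the left is at most $1/5$. Since $P_\omega$ is supported on related pairs, $\nu=\nu_\omega$ has the required property.\qed
\end{proof}

\noindent\textbf{Proposition~\ref{prop:criterion}.} \textit{Under its two assumptions, $m<2^{25}\ell^6$.}

\begin{proof}
Suppose that $m\geq2^{25}\ell^6$. Let $V$ be the set of letters that occur in $\phi_u$ for at least a fraction $1/(12\ell)$ of all $u\in U$. Each sentence has at most $\ell$ letters, so $|V|\leq12\ell^2$. If $u$ and $u'$ are independent and uniform, a union bound over the letters of $\phi_u$ shows that $\phi_u$ and $\phi_{u'}$ share a letter outside $V$ with probability at most $1/12$.

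With this $V$, each $\phi_u$ has at most $2^b$ certificates, where $b=14\ell^3$. Number them by elements of $\Lambda=\{1,\dots,2^b\}$. Let $(u,\lambda)\sim(u',\lambda')$ iff $\lambda$ and $\lambda'$ are the numbers of compatible certificates for $\phi_u$ and $\phi_{u'}$. By the first assumption and Lemma~\ref{lem:glue}(1), at least half of $U^m$ is good. Also, $m\geq2^{17}\cdot196\,\ell^6=2^{17}b^2$. Let $\nu$ be the distribution given by Lemma~\ref{lem:sampling}.

Draw $(u_1,u_2,u_3)$ as in the second assumption. Given this triple, draw labels $\lambda_1,\lambda_2,\lambda_3$ independently, taking $\lambda_i$ from $\nu$ conditioned on $u_i$. Since the $u_i$ are uniform and pairwise independent, any two of the three pairs $(u_i,\lambda_i)$ have joint distribution $\nu\otimes\nu$. Say that indices $i<j$ \emph{clash} if $(u_i,\lambda_i)\not\sim(u_j,\lambda_j)$, or if $\phi_{u_i}$ and $\phi_{u_j}$ share a letter outside $V$. The probability that some two indices clash is at most
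\[3\Big(\frac15+\frac1{12}\Big)=\frac{17}{20}<1 .\]
So some outcome has no clash. For that outcome, $\{\phi_{u_1},\phi_{u_2},\phi_{u_3}\}$ is satisfiable by Lemma~\ref{lem:glue}(2). This contradicts the second assumption.\qed
\end{proof}

\noindent\textbf{Theorem~\ref{thm:modular}.} \textit{Modular translations of $\X_n$ need length $\Omega(2^{n/36})$, and the factor $O(2^n)$ suffices for $\Lang$.}

\begin{proof}
Part 2 is Proposition~\ref{prop:chains} with $F$ the set of cells. For part 1, the members of $\X_n$ are sharpening literals of length $O(n)$ by Definition~\ref{def:hard}. Let $\tau$ be a modular translation of $\X_n$ whose images have length at most $\ell$. For $x\in G$, put
\[\phi_x:=\tau(\alpha^1_x)\wedge\tau(\alpha^2_x)\wedge\tau(\alpha^3_x),\]
which has length at most $5\ell$. By modularity and Proposition~\ref{prop:sumfree}, for non-empty $X\subseteq G$ the set $\{\phi_x\mid x\in X\}$ is satisfiable iff $x+y+z=0$ has no solution in $X$.

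Let $m=\lfloor2^{(k-1)/3}\rfloor$, and draw $x_1,\dots,x_m$ independently and uniformly from $G$. For any indices $i,j,l$, the sum $x_i+x_j+x_l$ is uniform, because after cancellation it is a sum of one or three independent uniform elements. So a solution exists with probability at most $m^3/2^k\leq1/2$. This is the first assumption of Proposition~\ref{prop:criterion}. The second holds for the triple $(x,y,x+y)$, with $x$ and $y$ independent and uniform. Therefore $m<2^{25}(5\ell)^6$, and $\ell=\Omega(2^{k/18})=\Omega(2^{n/36})$.\qed
\end{proof}

\noindent\textbf{Proposition~\ref{prop:ranked}.} \textit{For ranked models, the factor $O(\log(|F|+2))$ suffices on $\Lang_F$.}

\begin{proof}
Take a counter $\rho$, and a counter $\rho_e$ for each expression $e$, all with $\lceil\log(|F|+2)\rceil$ bits. To obtain $\tau(\alpha)$, recursively replace $\dnec_e\beta$ with $\Box_e(\rho=\rho_e\rightarrow\beta)$, and replace $e\lesssim d$ with $\Box_{e\cap-d}(\rho\neq\rho_e)$. Then, for each defeasible index $e$ of $\alpha$, add conjuncts saying that $\rho_e$ is rigid and that
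\[\Box_e(\rho\geq\rho_e)\wedge\big(\Diamond_e\top\rightarrow\Diamond_e(\rho=\rho_e)\big).\]
The length is as claimed. The replacements preserve truth provided that, for each defeasible index $e$,
\begin{equation}\label{eq:min}
\min(e)=\{\pi\in\sigma(e)\mid\rho=\rho_e\text{ at }\pi\}.
\end{equation}

In a model of $\tau(\KB)$, rank the precisifications by their value of $\rho$. The added conjuncts give~\eqref{eq:min}, so $\KB$ holds.

Conversely, take a ranked model of $\KB$. Let $Q$ be the set of the least ranks of the non-empty sets $\sigma(f)$ with $f\in F$. Let the value of $\rho$ at $\pi$ be the number of members of $Q$ smaller than the rank of $\pi$; this is at most $|F|$. Let $\rho_e$ be the least value of $\rho$ on $\sigma(e)$, or $0$ if $\sigma(e)$ is empty. The added conjuncts then hold. If $e$ is a defeasible index with $\sigma(e)\neq\emptyset$, its least rank belongs to $Q$. So every member of $\sigma(e)$ of greater rank has a greater value of $\rho$. This gives~\eqref{eq:min}, and $\tau(\KB)$ holds. For the statement about $\Lang$, let $F$ be the set of cells.\qed
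\end{proof}

\noindent\textbf{Corollary~\ref{cor:ranked}.} \textit{Translating $\X_n$ modularly into the ranked semantics needs length $\Omega(2^{n/36}/n)$.}

\begin{proof}
Let the images have length at most $\ell$; we may assume that $\ell\leq2^n$. Let $F$ be the set of defeasible indices in $\tau(\X_n)$, so that $|F|\leq3\cdot2^k\ell$ and $\log(|F|+2)=O(n)$. Composing $\tau$ with the map of Proposition~\ref{prop:ranked} gives a modular translation of $\X_n$ whose images have length $O(\ell n)$. The bound follows from Theorem~\ref{thm:modular}.\qed
\end{proof}

\end{document}
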